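\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Pin}{P_{\mathrm{in}}}
\newcommand{\risk}{\mathrm{Risk}}
\newcommand{\KL}{\mathrm{KL}}

\title{Learning Mahalanobis and Dirichlet Process Outlier Detectors\\ from I.I.D.\ Classes Without Outlier Data}
\author{Claude}
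\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian nonparametric mixture, an outlier comes from a new class that is drawn from the same base measure as the $K$ training classes.
We ask which out-of-distribution (OOD) detectors can be learned from this premise alone, when the base measure is arbitrary and unknown and no outliers are observed.
For every family of detectors that threshold a maximum over classes, we show that the minimax regret is of order $\min\{1,\sqrt{V(K)/K}\}$, where $V(K)$ is a VC dimension computed with the classes held fixed.
The constants are universal; the lower bound requires $V(K)\ge2$ and $K$ above a universal constant, and it allows arbitrary class summaries.
Leave-one-class-out selection attains this rate.
Learning the best relative Mahalanobis detector in dimension $D\ge3$ takes of order $D^2$ classes, up to a logarithm, even for Gaussian classes with arbitrarily many examples.
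Dirichlet process mixtures threshold a sum over classes instead, and then both leave-one-class-out estimation and the guarantee in terms of $V(K)$ can fail.
For any $M$ such detectors, we construct a different, computationally inefficient, selection rule with regret of order $(\log M/K)^{1/4}$ up to a logarithm.
Its regret vanishes whenever $\log M=o(K)$, a condition that cannot be weakened in the worst case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An out-of-distribution (OOD) detector has to reject points from classes that it has never seen.
Its error on those classes cannot be measured directly, so it is hard to know which detector to use or how to tune it.
Without some link between inliers and outliers, the problem is not learnable \citep{fang2024}.

Bayesian nonparametric models supply such a link.
In a Dirichlet process mixture model (DPMM), old and new classes are independent draws from one base measure.
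\citet{linderman2026} used this view to explain the relative Mahalanobis distance score \citep[RMDS;][]{ren2021}, which approximates the inlier log-odds of a Gaussian DPMM with tied covariance.
They also proposed richer hierarchical priors and fit them by marginal likelihood.
No prior was best on all of their benchmarks, and they cautioned that real features need not be Gaussian.
This leaves a basic question.
If every candidate model may be wrong, can the training classes still tell us which detector is best, and how many classes does that take?

Here, we keep the assumption that classes are i.i.d.\ and drop every assumption on the base measure.
The difficulty is that the same $K$ classes define the detector and serve as our only evidence about new classes.
The acceptance region of RMDS is a union of $K$ data-dependent sets, which is too rich for ordinary uniform convergence.
Holding out a fixed fraction of the classes evaluates a different detector.

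The answer depends on how a detector combines evidence across classes.
RMDS takes a maximum, whereas a DPMM takes a sum.
For maxima, we determine the minimax regret of every family up to universal constants, apart from degenerate families and small $K$ (Theorem~\ref{thm:minimax}).
The proof writes the leave-one-class-out error exactly as an average of ordinary empirical processes.
For thresholded sums, leaving out a class can fail, and the analogous selection guarantee is false for every rule (Proposition~\ref{prop:sumhard}).
Nevertheless, every finite family of $e^{o(K)}$ thresholded sums can be learned (Theorem~\ref{thm:sum} and Corollary~\ref{cor:sum}).
For this we replace a held-out block of classes by a second copy of a similar block.

We discuss earlier work in Section~\ref{sec:related} and set up the problem in Section~\ref{sec:background}.
Section~\ref{sec:theory} treats maxima, with applications to RMDS and to DPMM outlier probabilities.
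Section~\ref{sec:sums} treats thresholded sums.
The longer proofs are in the appendices.

\section{Related Work}
\label{sec:related}

Mahalanobis scores for OOD detection were introduced by \citet{lee2018} and \citet{ren2021}.
Using training classes as stand-ins for outliers is an established heuristic \citep[e.g.,][]{vyas2018}.
\citet{fang2024} and \citet{garov2025} studied learnability under conditions on pairs of inlier and outlier distributions.
We instead take the classes to be random, as in learning to learn \citep{baxter2000} and accuracy extrapolation \citep{zheng2018}.

Leave-one-out estimates of a \emph{single} rule are classical \citep{good1953,rogers1978,devroye1979}.
\citet{celisse2018} gave exponential bounds for nearest neighbors, with constants that depend on the dimension.
Closest to our setting, \citet{maurer2022} and \citet{chatterjee2025} bounded the mean squared error of leave-one-out estimates of the mass of a random union of sets.
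\citet{maurer2022} pointed out that such bounds are poorly suited to model selection.
\citet{yi2026} analyzed Good--Turing estimates with neighborhoods.
\citet{feldman2026} gave bounds for an adaptive missing mass in terms of the VC dimension of all regions that can be selected.
For RMDS, the collection of all possible acceptance regions has VC dimension at least $K$.
Our dimension holds the classes fixed, and it also gives a matching lower bound.

Thresholded sums include the potential function rules of \citet{devroye1979} and majority votes, which are a known hard case for cross-validation \citep{nachum2025}.
We are not aware of an earlier distribution-free estimator with exponential tails for general thresholded sums.

Our proofs borrow several ideas.
The alternating weights in Section~\ref{sec:theory} come from the species extrapolation of \citet{good1956}.
Section~\ref{sec:sums} uses the change of measure of PAC-Bayes analysis \citep{mcallester1999}, the low average sensitivity of threshold functions \citep[see][]{peres2004}, and a sequential conditioning argument inspired by correlation rounding \citep{raghavendra2012}.
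Its counterexample adapts the linear-code priors of \citet{elder2016}.

\section{Background}
\label{sec:background}

We first describe the sampling model and the two kinds of detector, and then list the standard facts that we use.
The symbols $\lesssim$ and $\asymp$ hide universal constants.
As usual, suprema are assumed to be measurable.

\subsection{Random classes}

A \emph{class} is a pair $(c,P)$, where $P$ is a distribution on a feature space $\cX$ and $c\in\cC$ is a \emph{summary} that the detector stores.
Typically $c$ is a training set drawn from $P$, or its mean, but it may be any side information.
The training classes $(c_k,P_k)$, $k\in[K]$, are i.i.d.\ from an unknown \emph{base measure} $G$.
Given the classes, we draw one validation point $x_k\sim P_k$ from each, independently.
The learner observes $(c_k,x_k)_{k=1}^K$.

An inlier comes from a uniformly chosen training class, and an outlier comes from a new class. Their laws are
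\[
\Pin=\frac1K\sum_{k=1}^KP_k,\qquad Q=\int P\,\mathrm{d}G(c,P).
\]
A detector accepts a set $A\subseteq\cX$. Its risk is the sum of its false acceptance and false rejection rates,
\[
\risk(A)=Q(A)+\Pin(\cX\setminus A).
\]
This risk is conditional on the classes that were actually drawn. Guessing has risk $1$.

Let $\cH$ be a family of rules, each of which turns $(c_1,\dots,c_K)$ into a set $A_h=A_h(c_1,\dots,c_K)$.
The \emph{minimax regret} is
\[
\cE(\cH,K)=\inf_{\hat A}\,\sup_G\;\E\Big[\risk(\hat A)-\inf_{h\in\cH}\risk(A_h)\Big].
\]
The learner $\hat A$ may be randomized and may output any set.
It competes with an oracle that knows $Q$ and $\Pin$.
We call $\cH$ \emph{learnable} if $\limsup_K\cE(\cH,K)\le0$.

\subsection{Maxima and sums}

A \emph{max-type} rule is a function $h:\cX\times\cC\to\{0,1\}$. For $T\subseteq[K]$, put
\[
A_h(T)=\Big\{x:\ h(x,c_k)=1\text{ for some }k\in T\Big\},\qquad A_h=A_h([K]).
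\]
Thresholding any score of the form $\max_k s(x,c_k)$ gives such a rule.
The RMDS family has $\cX=\cC=\reals^D$, with $c$ the class's sample mean, and
\begin{equation}
\label{eq:rmds}
h(x,c)=\bbI\big[(x-\mu_0)^\top\Lambda_0(x-\mu_0)-(x-c)^\top\Lambda(x-c)\ge\tau\big].
\end{equation}
Its parameters are $\mu_0\in\reals^D$, $\tau\in\reals$, and positive definite matrices $\Lambda_0$ and $\Lambda$.

A \emph{sum-type} rule is a function $w:\cX\times\cC\to\reals$, and it accepts
\begin{equation}
\label{eq:sum}
A_w=\Big\{x:\ \sum_{k=1}^Kw(x,c_k)\ge1\Big\}.
\end{equation}
Consider a DPMM with concentration $\alpha$ and hyperparameters $\eta$, and let $c_k$ be the training set $\cD_k$ of size $N_k$.
The posterior odds that $x$ is an inlier are $\sum_kw(x,c_k)$, where
\begin{equation}
\label{eq:dpmm}
w(x,c_k)=\frac{N_k\,p_\eta(x\mid\cD_k)}{\alpha\,p_\eta(x)}
\end{equation}
involves the posterior and prior predictive densities \citep[Proposition 4.1]{linderman2026}.
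Thresholding the odds gives a sum-type rule, with the threshold absorbed into $\alpha$.
We use \eqref{eq:dpmm} only to define detectors, and never assume that the DPMM is correct.

\subsection{Standard facts}

Let $\epsilon_i$ be independent uniform signs.
Facts (F1)--(F4) can be found in \citet{ledoux1991} and \citet{boucheron2013}.
\begin{itemize}
\item[(F1)] If a family of sets has VC dimension at most $v\ge1$, then $\E\sup_A|\sum_{i=1}^n\epsilon_i\bbI[z_i\in A]|\lesssim\sqrt{vn}$ for any fixed $z_1,\dots,z_n$. For $n\ge v$, the family cuts out at most $(en/v)^v$ subsets of these points.
\item[(F2)] For independent $z_i$, $\E\sup_f|\sum_i(f(z_i)-\E f(z_i))|\le2\,\E\sup_f|\sum_i\epsilon_if(z_i)|$. Replacing $f$ by $\varphi\circ f$, where $\varphi$ is $\beta$-Lipschitz and $\varphi(0)=0$, multiplies the right side by at most $2\beta$.
\item[(F3)] If $W$ is a function of $n$ independent variables, and changing one of them changes $W$ by at most $b$, then $\E e^{\lambda(W-\E W)}\le e^{\lambda^2b^2n/8}$.
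\item[(F4)] For probability measures $\rho$ and $\rho_0$ on a finite set, $\E_\rho Y\le\KL(\rho\,\|\,\rho_0)+\log\E_{\rho_0}e^Y$.
\item[(F5)] If $d_1,\dots,d_n\ge d>0$, then $\sum_i\epsilon_id_i$ lies in a given half-open interval of length $2d$ with probability at most $2^{-n}\binom{n}{\lfloor n/2\rfloor}\le n^{-1/2}$ \citep{erdos1945}.
\end{itemize}

\section{Theory: Characterizing Learnability for Max-Type Detectors}
\label{sec:theory}

Here we show that one combinatorial quantity governs every max-type family. Define
\begin{equation}
\label{eq:V}
V(K)=\sup_{c_1,\dots,c_K\in\cC}\ \mathrm{VCdim}\,\big\{A_h(c_1,\dots,c_K):h\in\cH\big\}.
\end{equation}
Summaries may be repeated, so $\{A_h(T):h\in\cH\}$ also has VC dimension at most $V(K)$ for each $T\subseteq[K]$.

This quantity differs from the VC dimension of $\cH$ on pairs $(x,c)$ in both directions.
If $\cC$ is infinite, the rules $\bbI[c\in B]$, $B\subseteq\cC$, have infinite VC dimension on pairs, but $V(K)=1$.
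If $\cC$ consists of the finite subsets of an infinite $\cX$, the rules $\bbI[c=B,\ x\in B]$, $B\in\cC$, have VC dimension $1$ on pairs, but $V(K)\ge\lfloor\log_2K\rfloor$.

Each validation point serves as an outlier when its class is removed, and as an inlier when its class is kept.
This gives the \emph{leave-one-class-out} estimate,
\begin{equation}
\label{eq:loo}
\widehat{\risk}(h)=\frac1K\sum_{i=1}^K\bbI\big[x_i\in A_h([K]\setminus\{i\})\big]+\frac1K\sum_{i=1}^K\bbI\big[x_i\notin A_h\big].
\end{equation}
First, we show that it converges uniformly at the rate we would get from $K$ genuine outliers.

\begin{theorem}
\label{thm:uniform}
Let $\cH$ be a max-type family and let $v=\max\{V(K),1\}$.
For every $G$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{h\in\cH}\big|\widehat{\risk}(h)-\risk(A_h)\big|\lesssim\sqrt{\frac{v+\log(1/\delta)}{K}}.
\]
The bound holds for each of the two error rates separately.
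It also holds if the classes are independent but not identically distributed, provided that every $x_k$ has marginal law $Q$.
\end{theorem}

\begin{proof}
Given the classes, the sets $A_h$ form a fixed family of VC dimension at most $v$, and the $x_i\sim P_i$ are independent.
Facts (F1)--(F3) therefore give the bound for the false rejection rate.

For the false acceptance rate, write $A_h^{-i}=A_h([K]\setminus\{i\})$.
The sets $A_h\setminus A_h^{-i}$ are disjoint, so $0\le\sum_i\big(Q(A_h)-Q(A_h^{-i})\big)\le1$.
It remains to bound $\sup_h|\Delta_h|$, where
\[
\Delta_h=\sum_{i=1}^K\Big(\bbI[x_i\in A_h^{-i}]-Q(A_h^{-i})\Big).
\]

\emph{Decoupling.}
Let $T$ contain each index independently with probability $2/3$, and put
\[
n_{h,T}(x)=\sum_{k\in T}h(x,c_k),\qquad g_{h,T}(x)=1-(-\tfrac12)^{n_{h,T}(x)}\in[0,\tfrac32].
\]
Condition on $i\notin T$ and average $(-\tfrac12)^{n_{h,T}(x)}$ over $T$.
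Each $k\ne i$ with $h(x,c_k)=1$ contributes a factor $\tfrac13+\tfrac23(-\tfrac12)=0$, and every other index contributes a factor $1$.
Hence $\E_T[g_{h,T}(x)\mid i\notin T]=\bbI[x\in A_h^{-i}]$ for all $x$.
This gives the exact identity
\begin{equation}
\label{eq:decouple}
\Delta_h=3\,\E_T\sum_{i\notin T}\Big(g_{h,T}(x_i)-\int g_{h,T}\,\mathrm{d}Q\Big).
\end{equation}
Let $W_T$ be the supremum over $h$ of the absolute value of the inner sum, so that $\sup_h|\Delta_h|\le3\,\E_TW_T$.
Now condition on $T$ and on the classes in $T$.
The functions $g_{h,T}$ are then fixed, and the points $x_i$, $i\notin T$, are i.i.d.\ from $Q$.

\emph{Contraction.}
If $T'$ is a uniformly random subset of $T$, then
\[
u_{h,T}(x):=1-2^{-n_{h,T}(x)}=\E_{T'}\,\bbI[x\in A_h(T')].
\]
By Jensen's inequality and (F1), $\E\sup_h|\sum_{i\notin T}\epsilon_iu_{h,T}(x_i)|\lesssim\sqrt{vK}$.
For integers $0\le n<n'$,
\[
\big|(-\tfrac12)^n-(-\tfrac12)^{n'}\big|\le\tfrac32\,2^{-n}\le3\,(2^{-n}-2^{-n'}).
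\]
Thus the map $1-2^{-n}\mapsto1-(-\tfrac12)^n$ extends to a $3$-Lipschitz function $\varphi$ with $\varphi(0)=0$, and $g_{h,T}=\varphi\circ u_{h,T}$.
By (F2), the conditional mean of $W_T$ is at most $C\sqrt{vK}$ for a universal $C$.

\emph{Tails.}
Apply (F3) conditionally with $b=3/2$. By Jensen's inequality over $T$, for $\lambda>0$,
\[
\E\exp\Big(\lambda\sup_h|\Delta_h|\Big)\le\E\exp(3\lambda W_T)\le\exp\big(3C\lambda\sqrt{vK}+3\lambda^2K\big).
\]
Markov's inequality, optimized over $\lambda$, completes the proof.
\end{proof}

Because the bound is uniform, it covers parameters that were fit on all of the classes, such as the pooled covariances in RMDS. They need not be refit when a class is removed.

Next, we show that no learner can improve on this rate, whatever the family.

\begin{theorem}
\label{thm:minimax}
There is a universal $K_0$ such that, for every max-type family $\cH$ and every $K\ge K_0$ with $V(K)\ge2$,
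\[
\cE(\cH,K)\asymp\min\bigg\{1,\sqrt{\frac{V(K)}{K}}\bigg\}.
\]
Minimizing \eqref{eq:loo} over $\cH$ attains the upper bound.
The lower bound holds even for learners that are told $P_1,\dots,P_K$.
In particular, a max-type family is learnable if and only if $V(K)/K\to0$.
\end{theorem}

\begin{proof}
The regret of a minimizer of \eqref{eq:loo} is at most $2$, and at most twice the supremum in Theorem~\ref{thm:uniform}.
Integrating the tail bound gives the upper bound.
The lower bound is proved in Appendix~\ref{app:lower}.
If $V(K)/K\to0$, then Theorem~\ref{thm:uniform} gives learnability.
Otherwise the lower bound stays away from zero along a subsequence.
\end{proof}

The general lower bound uses summaries that are unrelated to the class distributions.
For RMDS we do not need this freedom.

\begin{corollary}
\label{cor:rmds}
Let $D\ge3$ and $K\ge K_0$.
Let $\cH$ be the RMDS family \eqref{eq:rmds} and put $d=D^2$, or let it be the subfamily with diagonal $\Lambda_0,\Lambda$ and put $d=D$. Then
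\[
\min\Big\{1,\sqrt{d/K}\Big\}\lesssim\cE(\cH,K)\lesssim\sqrt{d\log K/K}.
\]
The lower bound holds even if all classes are Gaussian with identity covariance and each summary is the mean of any prescribed number of examples.
\end{corollary}

\begin{proof}
Suppose a max-type family has VC dimension at most $d'\ge1$ on pairs $(x,c)$.
Its behavior on $n$ points is determined by its values on $nK$ pairs.
If $n\ge d'$ points are shattered, (F1) gives $2^n\le(enK/d')^{d'}$.
Since $\log_2y\le y/2+1$, we obtain
\begin{equation}
\label{eq:pairs}
V(K)\le2d'\log_2(2eK).
\end{equation}
The rules \eqref{eq:rmds} are nonnegativity sets of functions in a vector space of dimension $(D+1)^2$, or $3D+1$ in the diagonal case.
That dimension bounds $d'$, which gives the upper bound.
The lower bound is proved in Appendix~\ref{app:lower}.
\end{proof}

In the worst case, then, more examples per class cannot make up for having too few classes.

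Finally, Theorem~\ref{thm:uniform} also applies to the \emph{probabilities} that a DPMM reports.
For weights $w\ge0$, let
\[
\pi_w(x;T)=\frac{\sum_{k\in T}w(x,c_k)}{1+\sum_{k\in T}w(x,c_k)}.
\]
Let $\risk(\pi_w)$ be the risk of the randomized detector that accepts $x$ with probability $\pi_w(x;[K])$.
Its leave-one-class-out estimate is
$\widehat{\risk}(\pi_w)=\frac1K\sum_i\big[\pi_w(x_i;[K]\setminus\{i\})+1-\pi_w(x_i;[K])\big]$.

\begin{corollary}
\label{cor:prob}
Let $w$ range over the weights \eqref{eq:dpmm}, for $M$ values of $\eta$ and all $\alpha>0$. For every $G$,
\[
\E\sup_w\big|\widehat{\risk}(\pi_w)-\risk(\pi_w)\big|\lesssim\sqrt{\log(2M)/K}.
\]
For any family of nonnegative weights whose subgraphs $\{(x,c,s):w(x,c)>s\}$ have VC dimension at most $d\ge1$, the same holds with $d\log(2K)$ in place of $\log(2M)$.
\end{corollary}

\begin{proof}
Append independent standard exponential variables $E_0,\dots,E_K$ to each point $x$, and append the index $k$ to $c_k$.
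Consider the max-type rule $\bbI[w(x,c_k)>E_k/E_0]$.
It accepts for some $k\in T$ with probability
\[
1-\E\exp\Big(-E_0\sum_{k\in T}w(x,c_k)\Big)=\pi_w(x;T).
\]
The enlarged classes are independent and the enlarged validation points have a common law, so Theorem~\ref{thm:uniform} applies.
For fixed $\eta$, the acceptance sets are nested in $\alpha$.
Shattering $n$ points thus requires $2^n\le M(n+1)$, so $V(K)\lesssim\log(2M)$.
In the second case, use \eqref{eq:pairs}.
Averaging over the exponential variables and applying Jensen's inequality finishes the proof.
\end{proof}

\section{Thresholded DPMM Scores}
\label{sec:sums}

In practice, DPMM scores are thresholded, and Corollary~\ref{cor:prob} does not cover that use.
We show that the obstacle is real, and then overcome it for finite families.

\subsection{Two obstructions}

Leaving out a class already fails for the tied Gaussian DPMM in one dimension.
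Let each class be a point mass at $+1$ or $-1$, with equal probabilities and equal training sizes.
With prior mean zero, $w(x,c)$ takes a value $a$ when the signs agree and a value $b<a$ otherwise.
Consider the $K+1$ thresholds $bK+(a-b)j$, $0\le j\le K$, and take $j$ to be the number of classes of the rarer sign.
The detector accepts both points, so its false acceptance rate is $1$.
Yet it rejects each class of the rarer sign when that class is left out.
The estimate is therefore too small by at least $j/K$, which tends to $1/2$.

This is not only a defect of one estimator.
Define $V(K)$ for sum-type families by \eqref{eq:V} as well.

\begin{proposition}
\label{prop:sumhard}
For every $K$, there is a sum-type family with positive weights and $V(K)\le2$ such that every rule that selects a member of the family has expected regret at least $1/8$ for some $G$.
\end{proposition}

\begin{proof}
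Let $\cX=\cC=\mathbb{F}_2^{K+1}\times\mathbb{F}_2$, and let $B_\theta=\{(a,\theta\cdot a):a\in\mathbb{F}_2^{K+1}\}$ for $\theta\in\mathbb{F}_2^{K+1}$.
Assign distinct positive powers $u(c)$ of $K+1$ to the summaries.
The sum $u(S)=\sum_{c\in S}u(c)$ then determines a multiset $S$ of size $K$.
If the first components of $S$ are linearly independent, exactly two values of $\theta$ satisfy $S\subseteq B_\theta$.
For each such pair $(S,\theta)$, include the rule
\[
w_{S,\theta}(x,c)=\frac{u(c)}{u(S)+\frac12\bbI[x\notin B_\theta]}.
\]
It accepts $B_\theta$ on input $S$, and it accepts $\cX$ or $\emptyset$ on every other input.
Each input thus yields at most four sets, so $V(K)\le2$.

Draw $\theta$ uniformly, and let a class be $(c,\delta_c)$ with $c$ uniform on $B_\theta$.
The first components are linearly independent with probability at least $1-\sum_{i<K}2^{i-K-1}\ge1/2$.
In that case two values of $\theta$ remain, and they are equally likely given the data.
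The set $B_{\theta'}$ of the \emph{wrong} value contains all inliers and has outlier mass $1/2$, so its risk is $1/2$.
The other available sets have risk $1$.
Any rule picks $B_{\theta'}$ with conditional probability at most $1/2$, so its regret averaged over $\theta$ is at least $1/8$.
\end{proof}

This family is artificial, but it shows that selection among sums needs a different measure of size. We use cardinality.

\subsection{The block exchange estimator}

Fix one sum-type rule $w$, and write $A=A_w$.
Removing classes shifts the sum in \eqref{eq:sum}, so we compensate by counting other classes twice.
Fix an integer $t\in[K]$, which sets the confidence level, and put
\begin{equation}
\label{eq:params}
\ell=t\log(eK/t),\qquad m=\big\lfloor\sqrt{K/\ell}\big\rfloor,\qquad r=\lfloor K/m\rfloor,\qquad q=12m^2,\qquad L=q^{t+1}.
\end{equation}
Note that $t\le\ell\le K$.
Let $\cR$ be the collection of $r$-element subsets of $[K]$, which we call \emph{blocks}. Write
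\[
S_x=\sum_{k=1}^Kw(x,c_k)-1,\qquad B_x(R)=\sum_{k\in R}w(x,c_k).
\]
Exchanging a block $R$ for a copy of a block $R'$ gives a new detector, which we evaluate on $R$:
\[
A^{R,R'}=\big\{x:\ S_x-B_x(R)+B_x(R')\ge0\big\},\qquad U(R,R')=\frac1r\sum_{i\in R}\bbI\big[x_i\in A^{R,R'}\big].
\]

We would like to exchange only similar blocks.
For a partition $\Pi$ of $\cR$, let $\rho_\Pi$ be the law of $(R,R')$ when $R$ is uniform on $\cR$ and $R'$ is uniform on the cell of $R$.
Both marginals of $\rho_\Pi$ are uniform.
The right notion of similarity depends on the unknown $Q$, so we optimize over partitions:
\begin{equation}
\label{eq:exchange}
\hat Q(w)=\max_{\Pi}\,\min_{\Pi'}\ \E_{\rho_{\Pi\vee\Pi'}}\,U(R,R').
\end{equation}
Here $\Pi$ and $\Pi'$ range over partitions with at most $L$ cells, and $\Pi\vee\Pi'$ is their common refinement.
This estimator depends only on $w$, $t$, and the observed data.

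\begin{theorem}
\label{thm:sum}
For every $w:\cX\times\cC\to\reals$, every $G$, and every $t\in[K]$, with probability at least $1-3e^{-t}$,
\[
\big|\hat Q(w)-Q(A_w)\big|\lesssim\Big(\frac{t\log(eK/t)}{K}\Big)^{1/4}.
\]
\end{theorem}

The proof uses two lemmas.
The first says that validation works for all partitions with few cells at once.

\begin{lemma}
\label{lem:validate}
Let $s=2\log L+t$. With probability at least $1-2e^{-t}$, every partition $\Pi$ with at most $L^2$ cells satisfies
\[
\Big|\E_{\rho_\Pi}\big[U(R,R')-Q(A^{R,R'})\big]\Big|\le\sqrt{\frac{s}{2r}}+\frac sr+\frac2m.
\]
\end{lemma}

\begin{proof}
Let $\rho_0$ be uniform on $\cR\times\cR$.
Then $\KL(\rho_\Pi\|\rho_0)$ is the entropy of the cell of a uniform block, which is at most $2\log L$. Put
\[
Y(R,R')=\sum_{i\in R\setminus R'}\Big(\bbI[x_i\in A^{R,R'}]-Q(A^{R,R'})\Big).
\]
The set $A^{R,R'}$ does not depend on the classes in $R\setminus R'$.
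Hence (F3) gives $\E e^{\pm\lambda Y}\le e^{\lambda^2r/8}$ for each fixed pair of blocks.
Take $\lambda=\sqrt{8s/r}$.
By Markov's inequality, with probability at least $1-2e^{-t}$, we have $\E_{\rho_0}e^{\pm\lambda Y}\le e^{\lambda^2r/8+t}$ for both signs.
On this event, (F4) gives $|\E_{\rho_\Pi}Y|\le s/\lambda+\lambda r/8=\sqrt{sr/2}$ for all the partitions under consideration.

Under $\rho_0$, the overlap $|R\cap R'|$ is hypergeometric.
Comparison with the binomial \citep[Theorem 4]{hoeffding1963} gives $\E_{\rho_0}e^{|R\cap R'|}\le e^{(e-1)r^2/K}$.
So (F4) gives $\E_{\rho_\Pi}|R\cap R'|\le s+2r/m$.
The claim follows because $|U-Q(A^{R,R'})-Y/r|\le|R\cap R'|/r$.
\end{proof}

The second lemma is the main step.
It says that a good partition exists with exponentially high probability, without any margin or moment condition on $w$.

\begin{lemma}
\label{lem:stable}
With probability at least $1-e^{-t}$, there is a partition $\Pi_0$ of $\cR$ with at most $L$ cells such that every refinement $\Pi$ of $\Pi_0$ satisfies
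\[
\E_{\rho_\Pi}\,Q\big(A^{R,R'}\,\triangle\,A\big)\le60/\sqrt m.
\]
\end{lemma}

The full proof is in Appendix~\ref{app:stable}.
The idea is to probe $m$ disjoint blocks at $t$ random outliers, revealing a coarse quantile of each block's sum at each probe.
The blocks stay conditionally independent, so each new probe has expected sensitivity $O(m^{-1/2})$.
If no good partition exists, every probe is sensitive on average, and that is exponentially unlikely in $t$.

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Work on the events of both lemmas, and let $\varepsilon$ be the sum of their bounds.
If $\Pi=\Pi_0$ or $\Pi'=\Pi_0$, the objective in \eqref{eq:exchange} is within $\varepsilon$ of $Q(A)$.
The choice $\Pi=\Pi_0$ shows that $\hat Q(w)\ge Q(A)-\varepsilon$.
The choice $\Pi'=\Pi_0$, for each $\Pi$, shows that $\hat Q(w)\le Q(A)+\varepsilon$.
By \eqref{eq:params}, we have $m\asymp\sqrt{K/\ell}$, $r\asymp\sqrt{K\ell}$, and $s\lesssim t\log(2m)\lesssim\ell$.
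Hence $\varepsilon\lesssim(\ell/K)^{1/4}$.
\end{proof}

\subsection{Selecting among DPMMs}

\begin{corollary}
\label{cor:sum}
Let $w_1,\dots,w_M$ be sum-type rules, let $\delta\in(0,1)$, and suppose that $t=\lceil\log(5M/\delta)\rceil\le K$.
Let $\hat\jmath$ minimize $\hat Q(w_j)+\frac1K\sum_i\bbI[x_i\notin A_{w_j}]$.
For every $G$, with probability at least $1-\delta$,
\[
\risk(A_{w_{\hat\jmath}})-\min_j\risk(A_{w_j})\lesssim\Big(\frac{t\log(eK/t)}{K}\Big)^{1/4}.
\]
The worst-case minimax regret over sum-type families of at most $M=M(K)$ rules tends to zero if and only if $\log M=o(K)$.
\end{corollary}

\begin{proof}
Given the classes, (F3) shows that each false rejection rate is estimated within $\sqrt{t/(2K)}$, except with probability $2e^{-t}$.
Combine this with Theorem~\ref{thm:sum} and take a union bound.
If $\log M=o(K)$, the choice $\delta=1/K$ makes the expected regret tend to zero.

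Conversely, every max-type rule is a sum-type rule with $w=h$.
The rules $\bbI[x\in B]$, for all subsets $B$ of $\lfloor\log_2M\rfloor$ points, have $V(K)=\lfloor\log_2M\rfloor$.
Theorem~\ref{thm:minimax} then shows that $\log M=o(K)$ is necessary.
\end{proof}

This corollary applies to the tied, full, diagonal, and coupled diagonal models of \citet{linderman2026}.
Suppose that the model type, preprocessing, hyperparameters, and threshold are encoded in $b$ bits by a code fixed in advance, so that $M\le2^b$.
Once $K$ is much larger than $b$, the training classes suffice to select a nearly optimal configuration, whether or not the features are Gaussian.

\section{Discussion}
\label{sec:discussion}

We studied what the Bayesian nonparametric premise of i.i.d.\ classes implies when it is separated from any particular prior.
For max-type detectors, it yields a counterpart of the Vapnik--Chervonenkis theorem in which classes play the role of samples.
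For thresholded sums, that counterpart fails, but subexponential families remain learnable through block exchanges.
The difference between a maximum and a sum is small at the level of scores, yet it changes how a detector can be validated.

\paragraph{Limitations and Future Work}
We have not determined the optimal rate for thresholded sums.
The exponent of $\log M/K$ is $1/4$ in our upper bound and $1/2$ in our lower bound.
That result covers only finite families, and we have no efficient algorithm for \eqref{eq:exchange}.
Our constants are not optimized, and we report no experiments.
All guarantees concern new classes from the same base measure, so they are most relevant to near OOD detection.
If the actual outlier law is within total variation $\gamma$ of $Q$, the regret bounds increase by at most $2\gamma$.
Finally, the lower bounds are worst-case statements, and favorable base measures may require far fewer classes.

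\paragraph{Conclusion}
When classes are i.i.d., one can learn a nearly optimal Mahalanobis detector, or select a nearly optimal DPMM from a finite list, without outliers and without a correct model.
What this requires in the worst case is enough training classes relative to the size of the detector family.

\appendix

\section{Proof of the Lower Bounds}
\label{app:lower}

Let $K_0=2\cdot144^2$, and let $v$ be an integer with $2\le v\le K/144^2$.
Draw $p$ from the uniform Dirichlet distribution on $[v]$.
Draw $J_1,\dots,J_K$ i.i.d.\ from $p$, and let $\hat p$ be their empirical distribution.
Both constructions use the following two estimates.

First, $\E[p_j\mid J_1,\dots,J_K]=(K\hat p_j+1)/(K+v)$.
So for any $a_1,\dots,a_v\in[0,1]$ that are conditionally independent of $p$ given the $J_k$,
\begin{equation}
\label{eq:learner}
\E\sum_ja_j(\hat p_j-p_j)=\E\sum_ja_j\,\frac{v\hat p_j-1}{K+v}\le\frac vK\le\frac1{144}\sqrt{\frac vK}.
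\end{equation}

Second, $\Pr(p_j>y)=(1-y)^{v-1}$, so $p_j\in[\frac1{4v},\frac12]$ with probability at least $1/4$.
Given such a value, $Y=K(\hat p_j-p_j)$ is a centered binomial variable with variance $\sigma^2\ge K/(8v)\ge1$.
Its fourth moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$.
H\"older's inequality gives $\E|Y|\ge\sigma^3/(\E Y^4)^{1/2}\ge\sigma/2$.
Therefore $\E|\hat p_j-p_j|\ge1/(8\sqrt{8vK})$, and
\begin{equation}
\label{eq:oracle}
(1-e^{-1})\,\E\sum_j(\hat p_j-p_j)_+\ge\frac{1-e^{-1}}{16\sqrt8}\sqrt{\frac vK}\ge\frac1{72}\sqrt{\frac vK}.
\end{equation}

\subsection{Theorem~\ref{thm:minimax}}

Take $v=\min\{V(K),\lfloor K/144^2\rfloor\}$.
Choose summaries $c_1^*,\dots,c_K^*$ and points $z_1,\dots,z_v$ that are shattered by the sets $A_h(c_1^*,\dots,c_K^*)$.
Let class $k$ be $(c^*_{I_k},\delta_{z_{J_k}})$, where the $I_k$ are uniform on $[K]$ and independent of everything else.
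Given $p$, the classes are i.i.d., and
\[
\risk(A)=1-\sum_j\bbI[z_j\in A]\,(\hat p_j-p_j).
\]
By \eqref{eq:learner}, every learner has expected risk at least $1-\frac1{144}\sqrt{v/K}$, even if it knows all the $P_k$.

The oracle chooses $h$, as a function of $(p,\hat p)$ only, so that $A_h(c_1^*,\dots,c_K^*)$ contains $z_j$ exactly when $\hat p_j>p_j$.
The set $A_h$ built from the observed summaries is a subset of this set.
Each $z_j$ with $\hat p_j>p_j$ is accepted by some $c_i^*$.
Given $(p,\hat p)$, that summary is observed with probability at least $1-(1-1/K)^K\ge1-e^{-1}$.
By \eqref{eq:oracle}, the oracle's expected risk is at most $1-\frac1{72}\sqrt{v/K}$.

The regret averaged over $p$ is thus at least $\frac1{144}\sqrt{v/K}$.
Since $v\asymp\min\{V(K),K\}$, the lower bound follows. \qed

\subsection{Corollary~\ref{cor:rmds}}

For the full family, take $v=\min\{D(D-1)/2,\lfloor K/144^2\rfloor\}$ distinct points $z_j$ of the form $(e_a+e_b)/\sqrt2$ with $a<b$.
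For the diagonal family, take $v=\min\{D,\lfloor K/144^2\rfloor\}$ and $z_j=e_j$.
Let $P_k=\cN(\lambda z_{J_k},I)$, and let $c_k$ be the mean of the prescribed number of draws from $P_k$. Then
\[
\risk(A)=1-\sum_j\cN(\lambda z_j,I)(A)\,(\hat p_j-p_j),
\]
so \eqref{eq:learner} bounds every learner as before.

Choose a symmetric matrix $B$ with entries in $[-1,1]$ such that $z_j^\top Bz_j=1$ if $\hat p_j>p_j$, and $z_j^\top Bz_j=-1$ otherwise.
We can take $B$ to have zero diagonal in the first case and to be diagonal in the second.
In \eqref{eq:rmds}, set
\[
\mu_0=0,\qquad\Lambda_0=\lambda^{-2}\Big(I+\frac{B}{2D}\Big),\qquad\Lambda=\lambda^{-3}I,\qquad\tau=1.
\]
Both matrices are positive definite.
As $\lambda\to\infty$, the score of $x\sim\cN(\lambda z_j,I)$ converges in probability to $1+z_j^\top Bz_j/(2D)$.
The expected risk of this rule therefore tends to $1-\E\sum_j(\hat p_j-p_j)_+$.
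By \eqref{eq:oracle}, the worst-case regret is at least $\frac1{144}\sqrt{v/K}$, and $v\asymp\min\{d,K\}$. \qed

\section{Proof of Lemma~\ref{lem:stable}}
\label{app:stable}

We first bound the sensitivity of a single sum when its terms are known only up to a grid of quantiles.
We then apply that bound $t$ times in sequence.

\subsection{Sensitivity of one sum}

Let $F_0,\dots,F_m$ be distribution functions on $\reals$.
For $u\in(0,1)^{m+1}$, put $\xi_i=F_i^{-1}(u_i)$.
For $i\in[m]$ and $\xi'\in\reals$, define
\[
\chi_i(u,\xi')=\bbI\Big[\xi_i\ne\xi'\ \text{ and }\ \Big|\sum_{l=0}^m\xi_l-1\Big|\le2|\xi_i-\xi'|\Big].
\]
Divide the cube into $q^{m+1}$ grid cells according to the values $\lceil qu_i\rceil$.
Let $\bar\chi_i(u,\xi')$ be the maximum of $\chi_i(\cdot,\xi')$ over the grid cell of $u$, and put
\[
\sigma(u)=\frac1m\sum_{i=1}^m\int\bar\chi_i(u,\xi')\,\mathrm{d}F_i(\xi').
\]

\begin{lemma}
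\label{lem:one}
If $u$ is uniform on the cube and $q=12m^2$, then $\E\,\sigma(u)\le11/\sqrt m$.
\end{lemma}

\begin{proof}
We begin with $\chi_i$.
Draw independent $\xi_i'\sim F_i$ for $i\in[m]$, and condition on $\xi_0$ and on the unordered pairs $\{\xi_i,\xi_i'\}$.
Then $\sum_l\xi_l-1$ has the form $a+\sum_{i=1}^m\epsilon_id_i$, where $a$ is fixed and $d_i=|\xi_i-\xi_i'|/2$.
The event $\chi_i(u,\xi_i')=1$ requires that $d_i>0$ and that this sum lies in $[-4d_i,4d_i]$.
Five half-open intervals of length $2d_i$ cover that interval.
Rank the $d_i$ in decreasing order, breaking ties arbitrarily.
If $d_i$ has rank $n$, condition on the signs of all but the first $n$ terms.
By (F5), the event has probability at most $5/\sqrt n$.
Summing over the ranks gives
\[
\frac1m\sum_{i=1}^m\E\,\chi_i(u,\xi_i')\le\frac{10}{\sqrt m}.
\]

Next we bound the effect of the grid.
Fix $i$ and $\xi'$.
Splitting on the sign of $\xi_i-\xi'$ shows that $\chi_i$ is determined by six linear inequalities in $(\xi_0,\dots,\xi_m)$.
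After reflecting suitable coordinates, the indicator of any one of them is nondecreasing in $u$.
The grid cells split into at most $(m+1)q^m$ chains in the direction $(1,\dots,1)$.
Within a chain, every point of a later cell dominates every point of an earlier one, so the indicator is nonconstant on at most one cell.
Hence $\bar\chi_i\ne\chi_i$ on a set of volume at most $6(m+1)/q\le1/m$.
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Reduction to random centers}

Let $\Gamma$ be the law of $r$ i.i.d.\ summaries.
For $b\in\cC^r$, let $B_x(b)$ be the sum of $w(x,\cdot)$ over the entries of $b$.
Given the sample, define
\[
\kappa(R,b)=Q\Big\{x:\ B_x(R)\ne B_x(b)\ \text{ and }\ |S_x|\le2|B_x(R)-B_x(b)|\Big\}.
\]
If $x\in A^{R,R'}\triangle A$, then $|B_x(R)-B_x(R')|$ is nonzero and at least $|S_x|$.
For any $b$, the larger of $|B_x(R)-B_x(b)|$ and $|B_x(R')-B_x(b)|$ is then nonzero and at least $|S_x|/2$.
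Thus
\begin{equation}
\label{eq:triangle}
Q\big(A^{R,R'}\triangle A\big)\le\kappa(R,b)+\kappa(R',b).
\end{equation}

Draw centers $b_1,\dots,b_L$ i.i.d.\ from $\Gamma$, independently of the sample, and define
\[
\psi(R)=\E_{b_1,\dots,b_L}\min_{l\le L}\kappa(R,b_l),\qquad\Psi=\frac1{|\cR|}\sum_{R\in\cR}\psi(R).
\]
For each sample, there are centers for which the average of $\min_l\kappa(R,b_l)$ over $R$ is at most $\Psi$.
Let $\Pi_0$ group the blocks by their first minimizing center.
Under any refinement $\Pi$, the blocks $R$ and $R'$ share a center and each is uniform.
By \eqref{eq:triangle}, $\E_{\rho_\Pi}Q(A^{R,R'}\triangle A)\le2\Psi$.
It is therefore enough to prove
\begin{equation}
\label{eq:moment}
\E\,(\Psi-e^{-q})_+^t\le(11/\sqrt m)^t.
\end{equation}
Indeed, Markov's inequality then gives $\Psi\le e^{-q}+11e/\sqrt m\le30/\sqrt m$ with probability at least $1-e^{-t}$.

Fix disjoint blocks $R_1,\dots,R_m$, and let $R_0$ hold the remaining indices, if any.
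Put $\Psi_0=\frac1m\sum_{i=1}^m\psi(R_i)$.
Then $\Psi$ is the average of $\Psi_0$ over all permutations of the sample.
By exchangeability and Jensen's inequality, it suffices to prove \eqref{eq:moment} for $\Psi_0$.

We will also use the following consequence of rejection sampling.
Let $\mu$ be any probability measure with $\mathrm{d}\mu/\mathrm{d}\Gamma\le q^t$.
Mark each center $b_l$ with probability $q^{-t}\frac{\mathrm{d}\mu}{\mathrm{d}\Gamma}(b_l)$.
No center is marked with probability $(1-q^{-t})^L\le e^{-q}$, and otherwise the first marked center has law $\mu$.
Since $\kappa\le1$, for every sample and every block,
\begin{equation}
\label{eq:rejection}
\psi(R)\le\int\kappa(R,b)\,\mathrm{d}\mu(b)+e^{-q}.
\end{equation}

\subsection{Sequential probing}

Write $a_i=(c_k)_{k\in R_i}$.
We construct a filtration $\cF_0\subseteq\dots\subseteq\cF_t$ with the following property.
Given $\cF_j$, the tuples $a_0,\dots,a_m$ are independent, with conditional laws $\mu_{i,j}$ that satisfy $\mathrm{d}\mu_{i,j}/\mathrm{d}\Gamma\le q^j$ for $i\ge1$.
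The trivial $\sigma$-field $\cF_0$ has this property.

At step $j$, draw a new probe $y_j\sim Q$, independently of the sample and of the earlier steps.
Put $\xi_i=B_{y_j}(R_i)$, and let $F_i$ be its conditional distribution function given $\cF_{j-1}$ and $y_j$.
With new independent uniform variables $\zeta_i$, set
\[
u_i=F_i(\xi_i-)+\zeta_i\big(F_i(\xi_i)-F_i(\xi_i-)\big),\qquad i=0,\dots,m.
\]
Given $\cF_{j-1}$ and $y_j$, the $u_i$ are independent and uniform, and $\xi_i=F_i^{-1}(u_i)$ almost surely.
Let $\cF_j$ be generated by $\cF_{j-1}$, the probe $y_j$, and the labels $\lceil qu_i\rceil$.
Given $\cF_{j-1}$ and $y_j$, label $i$ depends only on $(a_i,\zeta_i)$ and takes each value with probability $1/q$.
Conditioning on the labels therefore preserves independence and multiplies each density by at most $q$.
This completes the construction.

Let $\sigma_j=\sigma(u)$ be the sensitivity computed at step $j$.
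It depends on $u$ only through the labels, so it is $\cF_j$-measurable.
Lemma~\ref{lem:one} gives $\E[\sigma_j\mid\cF_{j-1}]\le11/\sqrt m$, and hence
\begin{equation}
\label{eq:upper}
\E\prod_{j=1}^t\sigma_j\le(11/\sqrt m)^t.
\end{equation}

Now condition on the entire sample as well as on $\cF_{j-1}$.
The probe $y_j$ still has law $Q$, and $\sum_{l=0}^m\xi_l-1=S_{y_j}$.
Moreover, for $i\ge1$, $F_i$ is the distribution function of $B_{y_j}(b)$ when $b\sim\mu_{i,j-1}$.
Using $\bar\chi_i\ge\chi_i$ and then \eqref{eq:rejection},
\[
\E\big[\sigma_j\mid\text{sample},\cF_{j-1}\big]\ge\frac1m\sum_{i=1}^m\int\kappa(R_i,b)\,\mathrm{d}\mu_{i,j-1}(b)\ge(\Psi_0-e^{-q})_+.
\]
The right side depends only on the sample.
Applying this bound for $j=t,t-1,\dots,1$ gives
\[
\E\Big[\prod_{j=1}^t\sigma_j\ \Big|\ \text{sample}\Big]\ge(\Psi_0-e^{-q})_+^t.
\]
Taking expectations and comparing with \eqref{eq:upper} proves \eqref{eq:moment}, and with it Lemma~\ref{lem:stable}. \qed

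\end{document}
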